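# Learning real-time automata with silent transitions

Claude

*Autonomous unpublished manuscript*

**Abstract** An, Wang, Zhan, Zhan and Zhang showed that the minimal canonical automaton of a real-time language can be learned from membership and equivalence queries. We extend this theorem, in continuous and discrete time, to real-time automata with silent transitions, whose canonical automata have periodic guards. Our learner is deterministic and accepts arbitrary counterexamples. Its running time is polynomial in the sizes of the canonical automaton and the counterexamples, with all constants and periods written in binary. In particular, deterministic real-time automata with unobservable timeouts are learnable in polynomial time. The learner asks at most $6T+2Rb$ equivalence queries, where $T$ counts guard intervals, $R$ counts the state–letter pairs with periodic behavior, and $b$ is the bit length of the delays in counterexamples. The first term is unavoidable up to a constant factor. The second disappears given an oracle for integer factoring, but it cannot be reduced to $Rb^{1-\varepsilon}$ if factoring is hard on average.

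**Keywords** active learning, real-time automata, silent transitions, timeouts, query complexity

## 1 Introduction

In Angluin's model of active learning [1], a learner identifies a language by asking whether individual words belong to it and whether proposed automata recognize it. An et al. [2] carried this model over to the real-time automata (RTAs) of Dima [3], in which every transition constrains the delay since the previous transition. Their main theorem [2, Theorem 4] says that their algorithm stops with a minimal canonical real-time automaton (CRTA) for the target. For $n$ states, $k$ letters and at most $m$ intervals per state and letter, they report $O(kmn)$ equivalence queries and $O(kmn^2+n^3)$ membership queries.

That theorem assumes that every transition is visible. The assumption fails for systems that change state on an internal timeout [4], and for systems observed through only some of their actions [5]. Silent transitions add expressive power [6]. For example, a device that silently alternates between listening for 3 time units and sleeping for 7 accepts a request after a delay in $[0,3)+10\mathbb N$. No timed automaton without silent transitions expresses this. One can treat clock ticks as letters and learn a finite automaton, but the cost is exponential in the bit length of the constants.

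We remove the assumption at polynomial cost. The canonical automaton of the target now has ultimately periodic guards. Let $T\le kmn$ count its intervals up to the end of the first period, and let $R\le kn$ count its state–letter pairs with period greater than one. Suppose that counterexamples have at most $\ell$ actions and that their delays have $b$ bits. We prove the following.

- The minimal canonical automaton is learnable in polynomial time with at most $6T+2Rb$ equivalence queries and $O((T+Rb)(n+m+b+\log\ell))$ membership queries (Theorems 2 and 3). The targets of [2] form the case $R=0$.
- Deterministic RTAs with silent timeouts are learnable in time polynomial in their own size, with hypotheses from the same class (Theorem 4).
- With a factoring oracle, $9T$ equivalence queries suffice (Theorem 5).
- Every polynomial-time learner needs $\Omega(T)$ equivalence queries. Under the usual factoring assumption it also needs $Rb^{1-\varepsilon}$ (Theorem 6).

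The main difficulty is that a counterexample may lie exponentially many periods from the origin. It reveals one guard boundary, but neither the period nor the point where repetition begins. We classify the known boundaries by their future behavior and conjecture that boundaries not yet separated are equivalent. This gives a period, as a greatest common divisor, and a threshold. We then show how to turn any failure of the conjecture into a test that separates two known boundaries. Finally, a descent procedure prevents the teacher from lowering the threshold in many small steps. All stored facts remain true when a new state is discovered, so nothing is relearned.

**Related work.** The algorithm of [2] has been extended to nondeterministic [7] and alternating [8] RTAs. These models are more succinct, but they define the same languages as ordinary RTAs. The learners for one-clock timed automata [9, 10] have no silent transitions. Waga's learner [11] admits unobservable edges, but it explores time region by region and is not polynomial in the bit length of the constants. In Mealy machines with timers [12, 13], timeouts are observable.

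Symbolic automata with interval guards are learned in [14–16], and Argyros and D'Antoni [17] reduce the learning of symbolic automata to that of their guards. For periodic sets, Abe [18] proved PAC learnability of low-dimensional semilinear sets in unary notation and gave hardness results for binary notation. González, Hermo and Lin [19] learn unions of intersecting one-dimensional affine modules in binary notation, using equivalence and subset queries. Neither result covers periodically repeated intervals of binary length. We know of no published polynomial-time learner for RTAs with silent timeouts and binary constants.

We borrow discrimination trees from Kearns and Vazirani [20], counterexample bisection from Rivest and Schapire [21], and the normalization of delays from [2]. Counting mistakes along a chain of divisors is the idea behind the lattice learner of Helmbold, Sloan and Warmuth [22]. Locating a boundary by bisection is standard.

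**Structure.** Section 2 fixes the models. Section 3 presents the algorithm and proves it correct. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

The alphabet $\Sigma$ has $k\ge1$ letters. Delays range over $\mathbb R_{\ge0}$ in continuous time and over $\mathbb N$ in discrete time. A timed word is a finite sequence of actions $(\sigma,\tau)$, where $\tau$ is the delay since the previous action. Integers are written in binary, and delays exchanged with the teacher are rational.

### 2.1 Learning from queries

Let $\mathcal L$ be the target language and $f$ its characteristic function. A membership query returns $f(w)$. An equivalence query on a hypothesis $\mathcal H$ either succeeds or returns an arbitrary word on which $\mathcal H$ and $\mathcal L$ differ. The learner initially knows only $\Sigma$ and the time domain, and it stops when an equivalence query succeeds.

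A *polynomial-time learner* is a deterministic learner whose running time, at every moment, is polynomial in the sizes of the target and of the largest counterexample received so far.

A *discrimination tree* is a binary tree with a Boolean test at each inner node. To *sift* an object is to follow the outcomes of these tests from the root to a leaf. If a Boolean function differs at the ends of a sequence $x_0,\dots,x_N$, then *bisection* finds two consecutive terms at which it differs, using $O(\log(N+1))$ evaluations. No monotonicity is needed.

### 2.2 Real-time automata

**Definition 1 (RTA).** An RTA has finitely many states, an initial state, a set of accepting states, and finitely many transitions $(q,\sigma,I,q')$. The guard $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$, and the transition reads $(\sigma,\tau)$ if $\tau\in I$. The RTA is a *DRTA* if in every state at most one transition reads each action. It is a *CRTA* if exactly one does.

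**Definition 2 (Silent transitions).** In an *RTA with silent transitions*, some transitions carry a guard but no letter. A run is accepting if it ends in an accepting state and is either empty or ends with a visible transition. Its word is obtained by deleting each silent step and adding its delay to that of the next visible action.

The next model is the acceptor version of the machines with guards and timeouts in [4].

**Definition 3 (Timeouts).** A *DRTA with timeouts* is a DRTA in which each state $q$ may carry one timeout $(d,q')$, with $d\ge1$ an integer. If $\tau\ge d$, reading $(\sigma,\tau)$ in $q$ means reading $(\sigma,\tau-d)$ in $q'$. Otherwise the ordinary transitions of $q$ apply. A word is accepted if its last action leads to an accepting state; the empty word is accepted if the initial state is accepting. We write $\|\mathcal A\|$ for the number of states plus the number of transitions of $\mathcal A$.

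## 3 Learning real-time automata with silent transitions

### 3.1 Periodic canonical real-time automata

We number the *regions* of the time domain. In discrete time, region $x$ is $\{x\}$. In continuous time, region $2i$ is $\{i\}$ and region $2i+1$ is $(i,i+1)$. The representative action $\langle\sigma,x\rangle$ is $(\sigma,x)$ in discrete time and $(\sigma,x/2)$ in continuous time. This notation lets us treat both semantics together.

**Definition 4 (PRTA).** A *periodic canonical real-time automaton* (PRTA) is a tuple $(Q,\Sigma,\delta,q_0,F)$ with $Q$ finite and $\delta:Q\times\Sigma\times\mathbb N\to Q$. For each pair $(q,\sigma)$ there must be a threshold $\theta\ge0$ and a period $p\ge1$ such that
$$\delta(q,\sigma,x+p)=\delta(q,\sigma,x)\qquad\text{for all }x\ge\theta.$$
On $(\sigma,\tau)$ the automaton moves from $q$ to $\delta(q,\sigma,x)$, where $x$ is the region number of $\tau$. The function $\delta(q,\sigma,\cdot)$ is represented by $\theta$, $p$ and a partition of $[0,\theta+p)$ into intervals labeled by states.

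The connection between silent transitions and periodic guards is known [3, 5]. We include a proof of the form we need.

**Theorem 1.** The language of every RTA with silent transitions is recognized by a PRTA.

*Proof.* Fix $q,\sigma,q'$. Consider the paths from $q$ that consist of silent transitions followed by one $\sigma$-transition into $q'$, and let $X$ be the set of their total delays. Along such a path, choose a region inside each guard. Suppose that the left endpoints of these regions sum to $i$ and that $j$ of them are open. The possible totals then form $\{i\}$ if $j=0$, and $(i,i+j)$ otherwise.

Encode a region with left endpoint $a$ by the word $A^a$ if it is a point and by $A^aB$ if it is open. Each guard becomes a regular language, so the pairs $(i,j)$ form the Parikh image of a regular language. Such an image is semilinear [23], and the semilinear sets are exactly the Presburger-definable sets [24]. Hence $X$ is a union of regions whose numbers form a semilinear, and therefore ultimately periodic, subset of $\mathbb N$. The subset construction applied to these finitely many sets $X$ gives a PRTA. ∎

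Removing unreachable states and merging equivalent states preserves ultimate periodicity. By the Myhill–Nerode argument, the target therefore has a PRTA $\mathbb A$ with the fewest states, unique up to isomorphism. If the target is a DRTA language, $\mathbb A$ is its minimal CRTA.

Let $n$ be the number of states of $\mathbb A$. For each $(q,\sigma)$, let $p_{q,\sigma}$ be the least period and $\theta_{q,\sigma}$ the least threshold for that period. Put
$$m_{q,\sigma}=1+\bigl|\{x<\theta_{q,\sigma}+p_{q,\sigma}:\ \delta(q,\sigma,x)\ne\delta(q,\sigma,x+1)\}\bigr|,$$
$$m=\max_{q,\sigma}m_{q,\sigma},\qquad T=\sum_{q,\sigma}m_{q,\sigma},\qquad R=|\{(q,\sigma):p_{q,\sigma}>1\}|.$$
Thus $kn\le T\le kmn$. For a CRTA, $m_{q,\sigma}$ is the number of maximal intervals on which the successor is constant.

Let $b\ge1$ and $\ell\ge2$ be integers such that every counterexample has at most $\ell$ actions, all with region numbers below $2^b$. Our bounds hold at every moment of a run, with $b$ and $\ell$ referring to the counterexamples received so far.

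### 3.2 Membership queries and the cut table

Fix a timed word $u$ and a letter $\sigma$. Let $q$ be the state of $\mathbb A$ reached by $u$, and put $c=m_{q,\sigma}-1$.

A *test* is a pair $t=(z,e)$ of an *offset* $z\in\mathbb N$ and a timed word $e$. Its value at $x\in\mathbb N$ is
$$t(x)=f(u\,\langle\sigma,x+z\rangle\,e),$$
which costs one membership query. The test $t^+=(z+1,e)$ satisfies $t^+(x)=t(x+1)$. We call $x$ and $y$ *equivalent*, written $x\sim y$, if every test has the same value at both.

A number $x$ is a *cut* if some test $t$ of offset zero has $t(x)\ne t(x+1)$. Such a test is a *witness* for $x$. Equivalent numbers have the same witnesses. Every cut satisfies $\delta(q,\sigma,x)\neq\delta(q,\sigma,x+1)$, and every number is equivalent to one below $\theta_{q,\sigma}+p_{q,\sigma}$. Consequently:

> The cuts fall into at most $c$ equivalence classes. If $p_{q,\sigma}=1$, there are at most $c$ cuts.

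**Definition 5 (Cut table).** A cut table for $(u,\sigma)$ consists of:

- a finite set $S$ of cuts, with a witness $t_s$ for each $s\in S$;
- a discrimination tree of tests, where the members of $S$ that sift to a leaf form its *block*;
- a list of *certificates* $(x,x',t)$, each satisfying $t(x)\ne t(x')$.

Initially $S$ and the list are empty and the tree is a single leaf. Once $S$ is nonempty, every block will be nonempty.

Equivalent members of $S$ always share a block. Call a member *paired* if its block has at least two elements. Let $h$ be the least paired cut, and let $g$ be the greatest common divisor of all differences within blocks. If no cut is paired, put $h=\infty$ and $g=0$. The table's conjecture for $\sim$ is the equivalence relation
$$x\equiv y\iff x=y\ \text{ or }\ \bigl(x,y\ge h\text{ and }g\mid x-y\bigr).$$
Note that $x\equiv y$ implies $x+1\equiv y+1$. The symbols $h$, $g$ and $\equiv$ always refer to the current table. There are three basic operations.

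**Splitting a block.** A failure of the conjecture need not involve any member of $S$. The next lemma traces it back to two members of one block.

**Lemma 1.** Suppose that $S\subseteq[0,2^b)$, that $x,x'\le2^b$, that $x\equiv x'$, and that $t(x)\ne t(x')$. In polynomial time and with $O(b)$ membership queries, one can find a test separating two members of one block. Its offset exceeds that of $t$ by at most $2^{3b}$.

*Proof.* Since $x\ne x'$, we have $g>0$ and $x,x'\ge h$. List the pairs of consecutive members of the blocks as $(s_i,s_i+d_i)$ for $1\le i\le r$, with $s_1=h$. Then $r<2^b$, and $g=\gcd(d_1,\dots,d_r)$ divides $x'-x$. The extended Euclidean algorithm gives integers $0\le a_i<d_1$ such that $d_1$ divides $x'-x-\sum_{i=2}^r a_id_i$. Define
$$x_0=x,\qquad x_1=x+d_1\max S,\qquad x_i=x_{i-1}+a_id_i\ \ (2\le i\le r),\qquad x_{r+1}=x'.$$
All these numbers are at most $2^b+r2^{2b}\le2^{3b}$. Put $(s_{r+1},d_{r+1})=(s_1,d_1)$. For every $1\le i\le r+1$, both $x_{i-1}$ and $x_i$ are at least $s_i$, and their difference is a multiple of $d_i$.

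Bisection finds an $i$ with $t(x_{i-1})\ne t(x_i)$. A second bisection, along the progression of step $d_i$ between these two numbers, finds $\xi\ge s_i$ with $t(\xi)\ne t(\xi+d_i)$. If $t=(z,e)$, then the test $(z+\xi-s_i,e)$ separates $s_i$ from $s_i+d_i$. ∎

The operation $\mathrm{Split}(x,x',t)$ computes this test and replaces the leaf of the block by an inner node carrying it. Both new blocks are nonempty.

**Inserting a cut.** The operation $\mathrm{Insert}(y)$ takes a cut with a known witness and does nothing if $y\in S$. Otherwise it sifts $y$ and adds it to $S$. If some stored certificate $(x,x',t)$ then satisfies $x\equiv x'$, it calls Split on one such certificate.

**Lowering the threshold.** An integer $x$ *imitates* a paired cut $s$ if all of the following hold:

- $x\ge0$ and $g\mid x-s$;
- $t_s(x)\ne t_s(x+1)$;
- $x$ is not an unpaired member of $S$.

This takes at most two membership queries to check, and every paired cut imitates itself. Suppose that the first condition holds but $x$ does not imitate $s$. Then we can find a test separating $x$ from $s$. If the second condition fails, $t_s$ or $t_s^+$ does so. If the third fails, $x$ and $s$ lie in different blocks, and the tree supplies the test.

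The operation $\mathrm{Lower}$ does nothing if $g=0$. Otherwise it proceeds as follows.

1. Bisect along $h,h-g,h-2g,\dots$, ending at the first negative term, to find a $y$ that imitates $h$ while $y-g$ does not.
2. If $y\ge g$, store a certificate separating $y-g$ from $h$.
3. Find the least integer $y'\in(y-g,y]$ that imitates some paired cut, and call $\mathrm{Insert}(y')$.

In step 3, each paired cut $s$ contributes one candidate, with $t_s$ as its possible witness. The number $y'$ exists because $y$ qualifies.

### 3.3 Hypothesis construction

Let $\rho(x)$ be the least number with $\rho(x)\equiv x$. The range of $\rho$ is $[0,h+g)$, or all of $\mathbb N$ if $g=0$, and $\rho$ is the identity on its range.

**Definition 6 (Anchor).** Given $x$, choose $s\in S$ with $\rho(s)<\rho(x)$ and $\rho(s)$ as large as possible, taking the least such $s$ in case of a tie. Put $\alpha(x)=s+1$ and $\bar\alpha(x)=\rho(s)+1$. If there is no such $s$, put $\alpha(x)=\bar\alpha(x)=0$. We call $\alpha(x)$ the *anchor* of $x$.

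We have $\bar\alpha(x)\equiv\alpha(x)$ and $\bar\alpha(x)\le\rho(x)$. The anchor depends only on $\rho(x)$, and it divides the range of $\rho$ into at most $|S|+1$ intervals on which it is constant.

The learner keeps a set $U$ of *access words*, initially $\{\epsilon\}$. They label the leaves of a further discrimination tree, the *state tree*, whose tests have the form $w\mapsto f(we)$. Each access word sifts to its own leaf. Distinct access words thus reach distinct states of $\mathbb A$, and $|U|\le n$. For each $(u,\sigma)\in U\times\Sigma$ there is a cut table, with anchor function $\alpha_{u,\sigma}$.

The hypothesis $\mathcal H$ has state set $U$, initial state $\epsilon$ and accepting states $\{u:f(u)=1\}$. Its successor $\delta_{\mathcal H}(u,\sigma,x)$ is the access word to which $u\langle\sigma,\alpha_{u,\sigma}(x)\rangle$ sifts. This transition function has threshold $h$ and period $g$ when $g>0$, and is eventually constant when $g=0$. Hence $\mathcal H$ is a PRTA.

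### 3.4 Equivalence queries and counterexample processing

A teacher holding a PRTA can answer equivalence queries in polynomial time by searching the product automaton. Whether two periodically repeated intervals meet is an integer program in three variables, and integer programs of fixed dimension are solvable in polynomial time [25].

Given a counterexample, the learner replaces each action by its representative. Neither automaton distinguishes delays in the same region, so the resulting word $a_1\cdots a_j$ is still a counterexample (compare [2, Theorem 3]). Let $u_i$ be the state of $\mathcal H$ after $i$ actions, and put $\beta_i=f(u_ia_{i+1}\cdots a_j)$. Then $\beta_0$ is the true label and $\beta_j$ is the label given by $\mathcal H$. Bisection finds an $i$ with $\beta_{i-1}\ne\beta_i$.

Write $u=u_{i-1}$, $v=u_i$, $a_i=\langle\sigma,x\rangle$ and $e=a_{i+1}\cdots a_j$, so that
$$f(u\langle\sigma,x\rangle e)\ne f(ve).\tag{1}$$
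The word $u'=u\langle\sigma,\alpha_{u,\sigma}(x)\rangle$ sifts to $v$. If $f(u'e)\ne f(ve)$, then $u'$ becomes a new access word, and $e$ splits the leaf of $v$. Otherwise the test $t=(0,e)$ satisfies $t(x)\ne t(\alpha_{u,\sigma}(x))$, and the learner applies Algorithm 1 to the table of $(u,\sigma)$.

**Algorithm 1** $\mathrm{Update}(x,t)$

*Input:* a number $x<2^b$ and a test $t$ of offset zero with $t(x)\ne t(\alpha(x))$.

1. If $t(\rho(x))\ne t(x)$, call $\mathrm{Split}(\rho(x),x,t)$.
2. Otherwise, if $t(\bar\alpha(x))\ne t(\alpha(x))$, call $\mathrm{Split}(\bar\alpha(x),\alpha(x),t)$.
3. Otherwise $t(\bar\alpha(x))\ne t(\rho(x))$. Bisect to find $y^*\in[\bar\alpha(x),\rho(x))$ with $t(y^*)\ne t(y^*+1)$, and call $\mathrm{Insert}(y^*)$.
4. In all cases, finish by calling Lower.

Step 3 inserts a number below $x$, and Lower inserts a number at most $h$. Hence $S\subseteq[0,2^b)$ at all times, and every call of Split meets the hypotheses of Lemma 1.

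**Lemma 2.** Just before its insertion, the cut $y^*$ of step 3 satisfies $y^*\not\equiv s$ for all $s\in S$. In particular, $y^*\notin S$.

*Proof.* Since $y^*<\rho(x)$, we have $\rho(y^*)=y^*$. If $y^*\equiv s$, then $\rho(s)=y^*\in[\bar\alpha(x),\rho(x))$, contrary to Definition 6. ∎

We measure the progress of a table by three kinds of *events*:

- **(E1)** a split;
- **(E2)** the addition to $S$ of a cut that has at most one equivalent already in $S$;
- **(E3)** any other addition to $S$ that changes $g$, as measured before any split it triggers.

A decrease of $h$ is not an event. The next lemma shows that such decreases cannot use up many counterexamples.

**Lemma 3.** Of two consecutive calls of Update on the same table, at least one contains an event.

*Proof.* Suppose that neither does. Then both calls execute step 3, no block is split, and $g$ is constant. Let $S_0$ be the set $S$ before the first call. Since (E2) does not occur, every cut added in these calls has at least two equivalents in $S_0$. Those equivalents are paired throughout. In particular, $g>0$.

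Consider the execution of Lower that ends the first call. Let $h_1$ be the value of $h$ at its start, and let $y$ and $y'$ be the numbers it finds. Afterwards $y'$ is paired: either it was already a paired member of $S$, or it has joined a nonempty block. So the value $h_2$ of $h$ at the start of the second call satisfies $h_2\le y'$.

Let $y^*$ be the cut found in step 3 of the second call, and choose $s\in S_0$ with $s\sim y^*$. The cut $y^*$ joins the block of $s$ without changing $g$, so $g\mid y^*-s$. Also $s\ge h_2$, because $s$ is paired. Lemma 2 therefore forces
$$y^*<h_2\le y'.$$

During the execution of Lower considered above, $y^*$ imitated $s$. Indeed, $g\mid y^*-s$, the test $t_s$ is a witness for $y^*$ because $y^*\sim s$, and $y^*$ was not in $S$. The minimality of $y'$ now gives $y^*\le y-g$. Hence $y\ge g$, and Lower stored a certificate separating $y-g$ from $h_1$.

Once $y^*$ is added, it is paired, so $h\le y^*\le y-g<h_1$. Since $g$ divides $h_1-(y-g)$, we obtain $y-g\equiv h_1$. Thus Insert calls Split, a contradiction. ∎

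**Lemma 4.** A table receives at most $6c+2b$ calls of Update. If $p_{q,\sigma}=1$, it receives at most $2c$.

*Proof.* If $c=0$, all tests are constant and Update is never called. Let $c\ge1$. The blocks are nonempty and never separate equivalent cuts, so there are at most $c$ of them. Hence (E1) occurs at most $c-1$ times. Each equivalence class accounts for at most two events (E2), giving at most $2c$.

For (E3), consider
$$G=\gcd\{s-s':s,s'\in S,\ s\sim s'\}.$$
The learner does not know $G$. We always have $g\mid G$. Splits do not affect $G$, and additions can only replace it by a divisor. When (E3) occurs, $S$ already contains two equivalent cuts, so $0<G<2^b$. The added cut $y$ joins the block of some $s\sim y$, and $g$ becomes $\gcd(g,y-s)\ne g$. So $g\nmid y-s$, whence $G\nmid y-s$, and $G$ drops to a proper divisor. This happens at most $b-1$ times.

There are thus at most $3c+b-2$ events. By Lemma 3 there are at most $2(3c+b-2)+1\le6c+2b$ calls.

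If $p_{q,\sigma}=1$, there are at most $c$ cuts. Every call splits a block or adds a cut, which gives the bound $2c$. ∎

### 3.5 Learning algorithm

**Algorithm 2** Learning a PRTA

1. Set $U=\{\epsilon\}$, with a one-leaf state tree and an empty cut table for each $(\epsilon,\sigma)$.
2. Build $\mathcal H$ and ask an equivalence query. If it succeeds, return $\mathcal H$.
3. From the counterexample, compute $u,v,\sigma,x,e$ satisfying (1). Put $u'=u\langle\sigma,\alpha_{u,\sigma}(x)\rangle$.
4. If $f(u'e)\ne f(ve)$, add $u'$ to $U$, split the leaf of $v$ by $e$, and create empty cut tables for $u'$. Otherwise call $\mathrm{Update}(x,(0,e))$ on the table of $(u,\sigma)$.
5. Go to step 2.

**Theorem 2.** Let $\mathcal L$ be recognized by a PRTA; in particular, it may be the language of any RTA with silent transitions. In either time semantics, and for arbitrary counterexamples with region numbers below $2^b$, Algorithm 2 returns the minimal PRTA of $\mathcal L$ after at most $6T+2Rb$ equivalence queries. If $\mathcal L$ is a DRTA language, it returns the minimal CRTA after at most $2T$ equivalence queries.

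*Proof.* Each counterexample adds an access word or causes one Update. The former happens at most $n-1$ times. Cut tables do not refer to the state tree, so Lemma 4 applies to each table over the whole run. Different tables belong to different pairs $(q,\sigma)$ of $\mathbb A$. Including the successful query, the number of equivalence queries is therefore at most
$$n+6(T-kn)+2Rb\le6T+2Rb.$$
If $R=0$, it is at most $n+2(T-kn)\le2T$. The final hypothesis recognizes $\mathcal L$ and has at most $n$ states, so it is isomorphic to $\mathbb A$. ∎

### 3.6 Illustrative example

Take the device of Section 1 in discrete time. Let $t(x)=1$ exactly when $x\bmod10\in\{0,1,2\}$. The cuts are the numbers congruent to $2$ or $9$ modulo $10$.

Suppose that the table has the single block $\{2,9,62\}$. Then $h=2$ and $g=\gcd(7,53)=1$. A counterexample at $x=3$ leads to $\mathrm{Split}(2,3,t)$. Lemma 1 uses the sequence $2,436,542,3$, whose successive differences are multiples of $7$, $53$ and $7$. Because $2\sim62$, the resulting blocks are $\{2,62\}$ and $\{9\}$, and $g$ becomes $60$.

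The anchors are now $0$ on $[0,2]$, $3$ on $[3,9]$, and $10$ on $[10,61]$. A counterexample at $x=1000005$ has $\rho(x)=45$. Bisection between $10$ and $45$ finds the cut $12$, which joins $\{2,62\}$. Now $g=10$, and $t(\alpha(x))=t(x)$ for every $x$.

To see the purpose of Lower, suppose instead that the blocks are $\{1002,1012\}$ and $\{9\}$. The teacher could try to reveal the cuts $992,982,\dots$ one at a time. Lower reaches $2$ by a single bisection.

## 4 Complexity

**Theorem 3.** Algorithm 2 asks
$$O\bigl((T+Rb)(n+m+b+\log\ell)\bigr)$$
membership queries. Apart from reading and normalizing counterexamples, it runs in time polynomial in $T$, $b$ and $\ell$.

*Proof.* One Update adds at most two cuts, so $|S|=O(m+b)$ by Lemma 4. The tree of a table has depth at most $|S|$. An Update performs a bounded number of bisections, sifts, splits and scans of $S$, and so costs $O(b+|S|)=O(m+b)$ membership queries. Finding (1) costs $O(\log\ell)$ queries per counterexample.

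Every anchor ever used by a table is $0$ or $s+1$ for some $s$ in its final set $S$. Over all tables there are thus $O(T+Rb)$ words to sift through the state tree. That tree grows only at its leaves and has at most $n-1$ inner nodes. With answers cached, each word costs at most $n-1$ queries over the whole run. The accepting states cost $n$ more. Together with Theorem 2, this gives the query bound.

A table undergoes fewer than $2^b$ splits, since $|S|\le2^b$. By Lemma 1, all offsets are at most $2^{4b}+1$. Hence all queried region numbers have $O(b)$ bits. Access words have fewer than $n$ actions, and every suffix $e$ has fewer than $\ell$. All remaining work is polynomial-time arithmetic on polynomially many such objects. ∎

**Remark.** The $O(kmn)$ equivalence bound reported in [2] depends on favorable counterexamples. Take the two-state target that accepts the words containing a delay of at least $1$. Against the algorithm of [2], the teacher may return $(a,K),(a,K-1),\dots,(a,1)$ for any $K$, because each counterexample moves the conjectured boundary by one. The bound $2T$ of Theorem 2 holds for every teacher.

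If the target is known to be a DRTA language, one may fix $h=\infty$ and $g=0$. All hypotheses are then CRTAs, and every Update finds a new cut with $O(b)$ queries. This gives at most $T$ equivalence queries and $O(T(n+b+\log\ell))$ membership queries. This special case uses only the standard techniques credited in Section 1.

For a nondeterministic target, the minimal PRTA may be exponentially larger than the target, just as the minimal CRTA may be in [2]. For timeouts there is no such loss.

**Theorem 4.** Every DRTA with timeouts $\mathcal A$ is learnable in time polynomial in $k$, $\|\mathcal A\|$ and the size of the counterexamples, with $O(\|\mathcal A\|(\|\mathcal A\|+b))$ equivalence queries. Every hypothesis is a DRTA with timeouts and has at most $2n$ states, where $n$ is at most one more than the number of states of $\mathcal A$.

*Proof.* Start in a state $q$ of $\mathcal A$ and follow timeouts. This divides time into windows with integer endpoints, one for each state visited. Either we reach a state without a timeout, whose window is unbounded, or a state repeats and the behavior becomes periodic. Adding a rejecting sink therefore gives a PRTA on the states of $\mathcal A$. This proves the bound on $n$.

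Run Algorithm 2 with one cut table per access word $u$, shared by all letters. A test is now a triple $(z,\sigma,e)$, with value $f(u\langle\sigma,x+z\rangle e)$ at $x$. Lemmas 1–3 and the bound $6c+2b$ use only two properties of tests: offsets can be increased, and cuts fall into at most $c$ classes.

Here every cut is equivalent to one in a window before the first repetition. Such a cut is the last region of its window, or it arises from an endpoint of a guard of the state occupying that window. These states are distinct, so we may take $c=2\|\mathcal A\|$. The number of equivalence queries is at most $n+n(6c+2b)$. The time bound follows as in Theorem 3, with each anchor now sifted once for each letter.

It remains to write a hypothesis with timeouts. A state $u$ whose table has $g=0$ needs none. Otherwise let $D=h+1$ in discrete time and $D=\lfloor h/2\rfloor+1$ in continuous time. Delays $\tau\ge D$ have region numbers at least $h$, and adding $g$ to a delay adds $g$ or $2g$ to its region number. For these delays, the successor of $u$ thus depends only on the letter and on $(\tau-D)\bmod g$.

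Add a state $u^\circ$. Give $u$ the timeout $(D,u^\circ)$ and give $u^\circ$ the timeout $(g,u^\circ)$. The state $u$ keeps its transitions on $[0,D)$, and $u^\circ$ receives those on $[D,D+g)$, shifted down by $D$. Delays below $D+g$ have region numbers below $h+4g$, so $O(|S|+1)$ intervals per letter suffice. ∎

The term $Rb$ in Theorem 2 pays for counterexamples that remove factors from a conjectured period. A learner that can factor is able to remove them itself.

**Theorem 5.** With an oracle for integer factoring, the minimal PRTA is learnable in polynomial time with at most $9T$ equivalence queries.

*Proof.* In Update, run the following loop immediately before Lower, as long as $g>0$. Factor $g$. For each prime $\pi\mid g$, check whether $t_h$ is a witness for $x_\pi=h+g/\pi$ and whether $x_\pi$ sifts to the leaf of $h$.

- If some $x_\pi$ passes both checks, insert it and repeat.
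- Otherwise each failed check yields a test separating $h$ from $x_\pi$. Store a certificate for every $\pi$ and leave the loop.

We have $x_\pi<h+g\le\max S$, so the size bounds persist. A number $x_\pi$ that passes both checks is not yet in $S$, since $g\nmid g/\pi$. Its addition changes $g$ and is therefore an event (E2) or (E3). The event counts in Lemma 4 remain valid, so the loop makes at most $2c+b$ insertions per table over the whole run. The running time is thus polynomial. Lemma 3 also remains valid, because in a call without events the loop only stores certificates.

Call an Update *quiet* if it contains neither (E1) nor (E2). Suppose that three consecutive calls are quiet. The first adds a cut with two equivalents in $S$, so $g>0$, and its loop ends with a certificate for each prime divisor of $g$. From then until the end of the third call no split occurs, so $h$ does not increase. The first addition to change $g$ would replace it by a divisor of some $g/\pi$. The two numbers in the certificate for $\pi$ would then be related by $\equiv$, and Insert would call Split. Hence the second and third calls contain no event at all, contrary to Lemma 3.

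For $c\ge1$, at most $3c-1$ calls are not quiet. So a table receives at most $3(3c-1)+2\le9c$ calls. The total number of equivalence queries is at most $n+9(T-kn)\le9T$. ∎

## 5 Lower bounds

The *factoring assumption* states that every probabilistic polynomial-time algorithm factors the product of two independent uniformly random $\lambda$-bit primes with probability $\lambda^{-\omega(1)}$. In the next theorem, hypotheses may be arbitrary PRTAs or DRTAs with timeouts. Part (i) is a standard adversary argument.

**Theorem 6.** Fix a polynomial-time learner for PRTAs, or for DRTAs with timeouts.

(i) For all large $j$, there are a DRTA with $T\le2j+3$ and a teacher who rejects the first $j$ equivalence queries, using region numbers below $2^{j+1}$.

(ii) Suppose that the factoring assumption holds, and let $0<\varepsilon<1$. For infinitely many $b$ and every $1\le R\le b$, there is a one-letter DRTA with timeouts that has $R$ periodic pairs, $T\le3R+2$, and the following property. Some teacher rejects at least $Rb^{1-\varepsilon}$ initial equivalence queries, using region numbers below $2^b$.

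*Proof.* (i) The target will be $\{(a,\tau):\tau\in X\}$ for a set $X$ of at most $j$ integers below $2^j$. Such a language has $T\le2j+3$. The teacher starts with $X=\emptyset$ and answers membership queries according to the current $X$.

For each of the first $j$ equivalence queries, it picks an integer $\tau<2^j$ such that $(a,\tau)$ has not yet been labeled. It adds $\tau$ to $X$ exactly when the hypothesis rejects $(a,\tau)$, and returns this word. All answers are consistent with the current $X$, so only polynomially many words are labeled. For large $j$, a fresh $\tau$ therefore always exists.

(ii) For positive integers $N_1,\dots,N_R$, let
$$\mathcal L(N_1,\dots,N_R)=\{(a,\tau_1)\cdots(a,\tau_R):\ \tau_i\in N_i\mathbb N\text{ for all }i\}.$$
This language is recognized by a chain of $R+1$ states. For $i\le R$, state $i$ has a timeout of length $N_i$ to itself and a transition with guard $[0,0]$ to the next state. If all $N_i\ge2$, the minimal PRTA has $R$ periodic pairs and $T\le3R+2$.

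Fix an integer $d\ge1/\varepsilon$, and put $r=\lambda^d$ and $b=r\lambda+1$. Draw independent random $\lambda$-bit primes $p_{i,j}$ for $1\le i\le R$ and $1\le j\le r$. The target is $\mathcal L(p_{1,r},\dots,p_{R,r})$.

*The teacher.* It keeps numbers $N_i$, initially $\prod_{j}p_{i,j}$, and answers membership queries according to $\mathcal L(N_1,\dots,N_R)$. Over time it removes the factors $p_{i,1},\dots,p_{i,r-1}$ from $N_i$, in that order. On an equivalence query, it takes the least $i$ for which a removal remains and considers the words
$$w_i(\tau)=(a,0)^{i-1}(a,\tau)(a,0)^{R-i}.$$

- If the hypothesis accepts $w_i(\tau)$ for some integer $0<\tau<N_i$, the teacher returns the one with least $\tau$ as a negative counterexample.
- Otherwise it removes the next factor from $N_i$ and returns $w_i(N_i)$, for the new $N_i$, as a positive counterexample.

The values of $\tau$ for which the hypothesis accepts $w_i(\tau)$ form an explicitly given ultimately periodic union of intervals. The choice can therefore be made in polynomial time. This phase lasts for at least $R(r-1)$ equivalence queries and uses region numbers below $2^b$. After it, the teacher answers according to the target.

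*Consistency.* Positive labels are always correct for the target. We show that a wrong negative label has negligible probability. The primes are distinct except with negligible probability, so assume that they are.

Until the first wrong label, the learner is in a legitimate run. That label therefore occurs within a fixed polynomial number of steps in $\lambda$. Its word belongs to the target but not to the current $\mathcal L(N_1,\dots,N_R)$. Hence there are $i$ and $j<r$, with $p_{i,j}$ not yet removed, such that
$$p_{i,r}\mid\tau_i\qquad\text{and}\qquad p_{i,j}\nmid\tau_i.$$

Now let $M$ be a product of two random $\lambda$-bit primes that we wish to factor. Guess $R$, $i$ and $j$. Let $M$ play the role of $p_{i,j}p_{i,r}$, and sample all the other primes. Every number used by the teacher can be computed from these data until $p_{i,j}$ is due for removal. Simulate the interaction until that moment or until the polynomial time bound expires. Compute $\gcd(M,\tau)$ for every integer delay $\tau$ in a labeled word.

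If a wrong label occurs and the guesses are right, one of these gcds is $p_{i,r}$. The guesses cost a factor of at most $b^2r$, which is polynomial in $\lambda$. By the factoring assumption, wrong labels have negligible probability, uniformly over $R\le b$.

So for all large $\lambda$ and every $R\le b$, some choice of primes makes all answers correct. Finally, $d/(d+1)>1-\varepsilon$ gives $r-1\ge b^{1-\varepsilon}$ for large $\lambda$. ∎

Applying part (ii) with $\varepsilon/2$ shows that, under the factoring assumption, no polynomial-time learner improves the bound of Theorem 2 to $O(T+Rb^{1-\varepsilon})$. Both bounds are understood as in Section 3.1, with $b$ referring to the counterexamples received so far.

## 6 Conclusion

The learning theorem of [2] extends to real-time automata with silent transitions. The minimal canonical automaton can be learned from arbitrary counterexamples in polynomial time with binary constants and periods, and deterministic automata with timeouts can be learned within their own class. Of the two terms in the equivalence bound $O(T+Rb)$, the first is necessary. The second can be removed with a factoring oracle and is necessary up to a factor $b^{\varepsilon}$ under the factoring assumption. We do not claim that the membership bound is optimal, and we have not evaluated the algorithm experimentally.
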